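# Space Bounds for the K Best Solutions of the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Unconditional lower bounds are proved on the space needed to output, in order, the $K$ best solutions of the resource allocation problem with $n$ variables and a separable convex objective function. Suppose that an algorithm keeps $S$ bits, cannot reread its output, and takes $T$ steps in total and $D$ steps between outputs. Then $TS=\Omega(K^{4/3}+K\min(n,K))$ for $n\ge3$, and $DS=\Omega(n+\sqrt K)$ for $K^\varepsilon\le n\le K$ with fixed $\varepsilon>0$. For $n=3$ the first bound is attained, apart from logarithmic factors, for all space bounds up to $K^{1/3}$. The second is attained at constant delay, apart from the word length, when only function evaluations are counted: $O(n+\sqrt K)$ words suffice for four evaluations per solution.

KEY WORDS AND PHRASES: resource allocation problem, $K$ best solutions, time-space tradeoff, lower bounds

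## 1. Introduction

We are concerned with the resource allocation problem

$$P:\quad\text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to }\sum_{i=1}^n x_i=N,\quad x_i\text{ nonnegative integers},\tag{1.1}$$

in which each $f_i$ is convex on $[0,N]$ and is accessed by evaluation. An optimal solution can be found in time $T^*=O(n\log(2+N/n))$ [8]. The *$K$ best solutions* $x^1,\dots,x^K$ are the first $K$ feasible solutions in nondecreasing order of $z$, with ties broken arbitrarily.

Katoh, Ibaraki, and Mine [11] generate this sequence in $O(T^*+K\log K+K\sqrt{n\log n})$ time and $O(K\sqrt{n\log n}+n)$ space. Persistent data structures [6] bring the factor $\sqrt{n\log n}$ down to $\log n$, so little remains to be gained in time. The space is another matter. Like other methods derived from Lawler's scheme [12] (see [7]), this one stores a candidate for every solution it has produced. Yet for $n=2$ constant space suffices, since two monotone sequences are merged. Moreover, the $K$ pairwise sums of two lists of length $\sqrt K$ can be produced in order in $O(\sqrt K)$ space [14].

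In this paper we ask how far the space can be reduced without slowing the algorithm down. The only earlier bound known to us comes from the sorting tradeoff of Borodin and Cook [5] and Beame [4]. Assigning one number to each variable gives $TS=\Omega(\min(n,K)^2)$ for time $T$ and $S$ bits of space. This leaves open the possibility of nearly linear time in $O(n)$ words.

We exclude that possibility. Let $D$ be the delay between consecutive outputs. The following bounds hold even for randomized algorithms that are charged only for evaluations and outputs.

1. For $n\ge3$, $TS=\Omega(K^{4/3}+K\min(n,K))$ and $DS=\Omega(K^{1/3}+\min(n,K))$.
2. For fixed $\varepsilon>0$ and $K^\varepsilon\le n\le K$, $DS=\Omega(n+\sqrt K)$.
3. For fixed $n\ge4$, $DS=\Omega(K^{1/2-1/(2n-4)}/\log^{n-3}K)$.

Two algorithms show the extent to which these bounds are sharp. The first works for every $n$ in $O(n+\sqrt K)$ words with four evaluations per solution. Its remaining work per solution is only bounded by a polynomial in $n$ and $K$. The second works for $n=3$ and matches (1) in actual running time, up to logarithmic factors, for all space bounds up to $K^{1/3}$. Table I gives the consequences.

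TABLE I. SPACE FOR POLYLOGARITHMIC DELAY (LOGARITHMIC FACTORS OMITTED)

| Variables | Necessary | Sufficient | Algorithm's delay measured in |
|---|---|---|---|
| $n=3$ | $K^{1/3}$ | $K^{1/3}$ | time |
| fixed $n\ge4$ | $K^{\max(1/3,\ 1/2-1/(2n-4))}$ | $\sqrt K$ | evaluations |
| $K^\varepsilon\le n\le K$ | $n+\sqrt K$ | $n+\sqrt K$ | evaluations |

The counting argument in our lower bounds is that of [5]. What is new is the construction of convex instances whose first $K$ solutions conceal large sorting problems. For (2) and (3) this requires a long strictly concave sequence inside a small sumset. Ruzsa and Zhelezov [13] found such sequences, up to reflection, in sums of two sets. Here every summand must come from a convex function, and we use a different, multiplicative construction.

Our first algorithm uses reverse search [2]. The second uses the convex hull of the earlier solutions, as Baes et al. [3] do to find the $k$th best point in the plane. The exponent $1/3$ also occurs, for a related geometric reason, in Galway's space-saving sieve [9].

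Section 2 fixes the model and notation. Section 3 proves the lower bounds. Sections 4 and 5 present the two algorithms.

## 2. Definitions and Basic Properties

We assume that $K\ge2$ and that $P$ has at least $K$ feasible solutions. An algorithm knows $n,N,K$ and learns about the $f_i$ only by evaluating them at integers. Its $k$th output must contain either the vector $x^k$ or the value $z(x^k)$. This covers the compact output of [11], which includes the value. Outputs cannot be read back.

For lower bounds, a *step* is an evaluation or an output, and all other computation is free. The algorithm may be randomized, and need only succeed with probability at least $1/2$ on each instance. Its resources are the following, each taken in the worst case over instances.

- The *time* $T$ is the expected number of steps after the first output.
- The *delay* $D$ is the maximum over $k\ge2$ of the expected number of steps after output $k-1$, up to and including output $k$.
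- The *space* is an integer $S\ge1$ such that the memory, immediately after an output, has at most $2^S$ possible contents. The counter $k$ and the random bits may be consulted free of charge.

In particular, work done before the first output is unrestricted.

For upper bounds, space is counted in words. A word holds an integer of $O(\log(n+N+K))$ bits or a number formed from function values. An evaluation, addition, subtraction, or comparison takes unit time. If $n$, $N$, and the function values are integers of size $K^{O(1)}$, our algorithms need only $O(\log K)$ bits per word.

The rest of this section is used only in Sections 4 and 5. Fix an optimal solution $x^1$, and represent a solution $x$ by $u=x-x^1$. Put $u_i^+=\max(u_i,0)$ and $u_i^-=\max(-u_i,0)$. We break ties in $z$ lexicographically by $(u_1^+,u_1^-,\dots,u_n^+,u_n^-)$. This amounts to adding $\eta^{2i-1}u_i^++\eta^{2i}u_i^-$ to $f_i$ for a sufficiently small $\eta>0$, which preserves convexity and the optimality of $x^1$. Hence in the analysis all objective values may be assumed distinct. Write $u^k=x^k-x^1$ and $X_k=\{u^1,\dots,u^k\}$.

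By optimality and convexity, no backward difference $f_j(x^1_j)-f_j(x^1_j-1)$ exceeds a forward difference $f_i(x^1_i+1)-f_i(x^1_i)$. Choose $\mu$ between these two sets of numbers and put

$$g_i(v)=f_i(x_i^1+v)-f_i(x_i^1)-\mu v,\qquad g(u)=\sum_i g_i(u_i).\tag{2.1}$$

Each $g_i$ is convex and nonnegative, with $g_i(0)=0$. For feasible $u$ we have $g(u)=z(x)-z(x^1)$.

LEMMA 2.1. *Let $u\in X_k$. Let $v$ be an integer vector with sum zero such that each $v_i$ lies between $0$ and $u_i$. Then $v\in X_k$.*

PROOF. The vector $v$ is feasible, and $g_i(v_i)\le g_i(u_i)$ for each $i$. □

The *father* of a feasible $u\ne0$ is obtained by subtracting 1 from its largest coordinate and adding 1 to its smallest, choosing least indices in case of ties. This defines a tree on the feasible solutions with root $0$, in which $u$ has *depth* $\sum_i u_i^+$. By Lemma 2.1, $X_k$ contains all ancestors of its members.

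## 3. Lower Bounds

### 3.1 Patterns

A *pattern* consists of $d\le n-1$ integer-valued convex functions $\phi_i$, each on a finite interval of integers, together with $m$ distinct *marks* numbered $0,\dots,m-1$. A mark is a pair $(i,v)$ such that either $v$ is an endpoint of the $i$th interval or

$$\phi_i(v-1)+\phi_i(v+1)>2\phi_i(v).\tag{3.1}$$

The product of the intervals is the *box*, and $\phi$ denotes the sum of the $\phi_i$ on it. A point *carries* the mark $(i,v)$ if its $i$th coordinate is $v$.

A level $\{\phi=t\}$ is *regular* if it is not the lowest level and consists of exactly $m$ points, each carrying exactly one mark and no two carrying the same one. A pattern with $R\ge1$ designated regular levels *fits $K$* if

(a) at most $K$ points lie on or below the highest designated level, and

(b) the lengths of the intervals sum to at most $K$.

Both conditions hold if the box has at most $K$ points.

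LEMMA 3.1. *Suppose a pattern fits $K$. For each permutation $\pi$ of $\{0,\dots,m-1\}$ there is an instance $P_\pi$ with $n$ variables and $N=K$ such that:*

1. *Each evaluation depends on at most one value $\pi(j)$, where $j$ is determined by the point evaluated.*
2. *Each designated level occupies $m$ consecutive ranks among $2,\dots,K$. This set of ranks does not depend on $\pi$, and the point with mark $j$ has position $\pi(j)$ within it.*
3. *The mark of such a point is determined by its vector, and also by its objective value.*

PROOF. Translate the intervals to the form $[0,U_i]$, and put $M=2m^3$. On $[0,U_i]$ define

$$f_i(v)=M\phi_i(v)+\begin{cases}m\pi(j)+j&\text{if }(i,v)\text{ is mark }j,\\0&\text{otherwise.}\end{cases}\tag{3.2}$$

The added terms lie in $[0,m^2)$. The second difference of $f_i$ is therefore nonnegative at unmarked interior points, and at least $M-2m^2\ge0$ at marked ones.

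For $d<i<n$, put $U_i=0$ and $f_i(0)=0$. Continue every $f_i$ with $i<n$ linearly beyond $U_i$, with slope

$$1+2\sum_{l<n}\max_{0\le v\le U_l}|f_l(v)|.$$

Put $f_n=0$, and interpolate linearly between integers. All these functions are convex.

By (b), every point of the box extends to a feasible solution, with $x_n$ as slack. By the choice of slope, these solutions are better than all others. The added terms of (3.2) total less than $M$ at any point, so the levels of $\phi$ keep their order. On a regular level $t$, the point with mark $j$ has value $Mt+m\pi(j)+j$, which is congruent to $j$ modulo $m$. Together with (a), this proves all three assertions. □

LEMMA 3.2. *If a pattern with $m$ marks and $R$ regular levels fits $K$, every algorithm satisfies*

$$D\ge\frac{m}{8(S+2)},\qquad T\ge\frac{Rm^2}{16(S+2)}.\tag{3.3}$$

PROOF. Let $b=S+2$. Counting outputs gives $D\ge1/2$ and $T\ge Rm/2$, which suffices if $b>m$. Assume $b\le m$, and run the algorithm on $P_\pi$ for a uniformly random $\pi$.

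Consider a block $B$ of $b$ consecutive positions in a designated level. Let $E$ be the event that the run is correct and completes the block within $h=\lfloor m/2\rfloor$ steps after the preceding output. We show that $\Pr(E)\le1/4$.

Fix the random bits and a memory content $\sigma$. Start the algorithm from $\sigma$ at the beginning of the block, and simulate it for $h$ steps or $b$ outputs, whichever ends first. Answer each evaluation by reading at most one value of $\pi$. At each output, decode a mark $j$ by Lemma 3.1(3), if possible, and read $\pi(j)$. Finally, read further entries until exactly $h$ distinct entries have been read.

For this fixed $\sigma$, each new value is uniform among those not yet seen. Thus the values seen form a uniformly random $h$-subset of $\{0,\dots,m-1\}$. It contains $B$ with probability at most $(h/m)^b\le2^{-b}$.

If $E$ occurs, the simulation from the actual memory content sees all of $B$, by Lemma 3.1(2). Summing over $\sigma$ gives $\Pr(E)\le2^{S-b}=1/4$.

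Consequently, with probability at least $1/4$ the run is correct and spends more than $m/2$ steps on the block. The expected cost of the block is at least $m/8$, whence $bD\ge m/8$. There are $R\lfloor m/b\rfloor\ge Rm/(2b)$ disjoint blocks, and adding their expected costs gives the bound on $T$. □

In all the patterns below, the resulting function values are integers of size $K^{O(1)}$.

### 3.2 Patterns with Many Regular Levels

THEOREM 3.3. *For $n\ge3$, every algorithm satisfies*

$$TS=\Omega\big(K^{4/3}+K\min(n,K)\big),\qquad DS=\Omega\big(K^{1/3}+\min(n,K)\big).$$

PROOF. First let $m=\lfloor(K/2)^{1/3}\rfloor$, and take

$$\phi(v,y)=v^2+y,\qquad 0\le v<m,\quad 0\le y<2m^2.\tag{3.4}$$

Mark every value of $v$. The box has $2m^3\le K$ points. For $m^2\le t<2m^2$, level $t$ consists of the $m$ points $(v,t-v^2)$ and is regular. Lemma 3.2 with $R=m^2$ gives $TS=\Omega(K^{4/3})$ and $DS=\Omega(K^{1/3})$.

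Next let $m=\min(n-2,K-1)$ and $R=\lfloor K/(m+1)\rfloor$, and take

$$\phi=R(v_1+\dots+v_m)+y,\qquad v_i\in\{0,1\},\quad 0\le y<R.$$

Mark the value 1 of each $v_i$. On a level $t$ with $R\le t<2R$, exactly one $v_i$ equals 1 and $y=t-R$. These levels are therefore regular. Exactly $R(m+1)\le K$ points have $\phi<2R$, and the lengths sum to $m+R-1\le K$. Since $Rm^2\ge Km/4$, Lemma 3.2 gives the remaining terms. □

### 3.3 Patterns with One Large Regular Level

To obtain larger levels, we let one variable $w$ have cost $-\ln w$, which is strictly convex, and cancel this cost by the logarithms of the factors of $w$. We first replace the logarithm by an integer-valued function.

LEMMA 3.4. *For each integer $Z\ge2$ there is a function $\lambda$ from the positive integers to the nonnegative integers, with $\lambda(Z)=Z^{O(1)}$, such that:*

1. *$\lambda(aa')=\lambda(a)+\lambda(a')$ for all $a,a'$;*
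2. *$\lambda(a')>\lambda(a)$ whenever $a\le Z$ and $a'>a$;*
3. *$2\lambda(a)>\lambda(a-1)+\lambda(a+1)$ for $1<a<Z$.*

PROOF. Let $C=4Z^3$. Put $\lambda(p)=\lceil C\ln p\rceil$ for primes $p$, and extend by (1). Then

$$C\ln a\le\lambda(a)\le C\ln a+\log_2a.$$

The difference of the two sides in (2) is at least $C\ln(1+1/Z)-Z\ge C/(2Z)-Z>0$. In (3) it is at least $C\ln\frac{a^2}{a^2-1}-2Z\ge C/Z^2-2Z>0$. □

Call a positive integer *$y$-smooth* if it has no prime factor greater than $y$. We use Dickman's theorem (see [10]): for fixed $0<\varepsilon\le1$, the proportion of the integers in $[1,Z]$ that are $Z^\varepsilon$-smooth tends to a positive limit as $Z\to\infty$.

THEOREM 3.5. *Fix $0<\varepsilon\le1$. For $K^\varepsilon\le n\le K$, every algorithm satisfies $DS=\Omega(n+\sqrt K)$.*

PROOF. Let $Z=\lfloor\sqrt K\rfloor$ and $y=\min(n-1,Z)$. Take a variable $w\in[1,Z]$ and, for each prime $p\le y$, a variable $v_p\in[0,\lfloor\log_2Z\rfloor]$. This makes at most $n-1$ variables. Put

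$$\phi=\sum_{p\le y}\lambda(p)v_p-\lambda(w)=\lambda(a)-\lambda(w),\qquad\text{where } a=\prod_{p\le y}p^{v_p}.\tag{3.5}$$

The functions of the $v_p$ are linear, and $-\lambda$ satisfies (3.1) at every interior point. Mark the $y$-smooth values of $w$.

By Lemma 3.4(2), $\phi\le0$ if and only if $a\le w$, and $\phi=0$ if and only if $a=w$. By unique factorization, at most $Z^2\le K$ points have $\phi\le0$, and level 0 consists of one point for each mark. It is not the lowest level, as $a=1$, $w=2$ shows. The lengths sum to at most $Z+Z\log_2Z\le K$. Thus the pattern fits $K$.

For large $K$ we have $y\ge Z^\varepsilon$, so there are $\Omega(Z)$ marks. Lemma 3.2 gives $DS=\Omega(\sqrt K)$, and Theorem 3.3 supplies the term $n$. □

If $n$ is fixed, one variable must choose among many primes, and its cost is no longer convex. We restore convexity by adding large squares. A single extra variable then cancels all the squares at once.

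THEOREM 3.6. *For fixed $n\ge4$, every algorithm satisfies*

$$DS=\Omega\big(K^{1/2-1/(2n-4)}/\log^{n-3}K\big).$$

PROOF. Let $\ell=n-3$. Let $q$ be the largest integer with $(\ell q^2+1)q^{2\ell}\le K$, and put $Z=q^\ell$. By Chebyshev's estimate there are disjoint sets $A_1,\dots,A_\ell$ of primes at most $q$, each of size $\Omega(q/\log q)$.

Put $H=\lambda(Z)+1$ and $L=(\ell+1)H$. Let $\psi_i(v)=\lambda(v)$ for $v\in A_i$, and $\psi_i(v)=H$ otherwise. Take

$$\phi=\sum_{i=1}^{\ell}\big(Lv_i^2+\psi_i(v_i)\big)+Ly-\lambda(w),\tag{3.6}$$

where $1\le v_i\le q$, $0\le y\le\ell q^2$, and $1\le w\le Z$. There are $n-1$ variables, and the box has at most $K$ points. The function of $v_i$ has second differences at least $2L-2H>0$. Mark those $w$ that are products of one prime from each $A_i$.

Since $|\sum_i\psi_i(v_i)-\lambda(w)|<L$, the equation $\phi=L\ell q^2$ is equivalent to

$$y=\ell q^2-\sum_iv_i^2\qquad\text{and}\qquad\sum_i\psi_i(v_i)=\lambda(w).$$

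The first condition always determines an admissible $y$. As $H>\lambda(w)$, the second holds exactly when $v_i\in A_i$ for all $i$ and $w=\prod_i v_i$. Distinct choices of the primes have distinct products. For $q\ge2$, points with $y=0$ and all $v_i=1$ lie lower.

The level is therefore regular, with $m=\Omega((q/\log q)^\ell)$. Since $q=\Theta(K^{1/(2\ell+2)})$, Lemma 3.2 completes the proof. □

In particular, no algorithm for $P$ has $DS\le c(n)K^{1/2-\delta}$, whatever the function $c$ and the constant $\delta>0$.

## 4. An Algorithm with $O(n+\sqrt K)$ Space

We now show that the exponent $1/2$ cannot be raised in the model of Section 2. Put $q=\lceil\sqrt K\rceil$, and let $e_i$ be the $i$th unit vector. The algorithm tabulates the function values needed down to depth $4q$ in the tree. Below that depth, $X_K$ consists of at most $q$ paths.

LEMMA 4.1. *Let $r_i=\max\{u_i\mid u\in X_K\}$. Apart from the two largest, the $r_i$ sum to at most $5n+7\sqrt K$. The same holds for the numbers $\max\{-u_i\mid u\in X_K\}$.*

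PROOF. Number the variables so that $r_1\ge r_2\ge\cdots$. Fix $j$ with $r=r_j\ge1$. For each $i\le j$, Lemma 2.1 gives a vector $re_i-b^i\in X_K$, where $b^i\ge0$ has sum $r$ and $b^i_i=0$. Let $b$ be a $b^i$ that minimizes $g(-b^i)$.

Let $a\ge0$ be any integer vector with sum $r$ supported on $\{1,\dots,j\}$. Then $a-b$ is feasible. Since the $g_i$ are convex, nonnegative, and zero at zero,

$$g(a-b)\le g(a)+g(-b)\le\sum_{i\le j}\frac{a_i}{r}\big(g_i(r)+g(-b^i)\big)\le g(u^K).$$

Hence $a-b\in X_K$. Counting the vectors $a$ yields

$$\binom{j+r_j-1}{r_j}\le K.\tag{4.1}$$

It follows that $r_3\le\sqrt{2K}$, and that $r_j\le(6K)^{1/3}$ for $j\ge4$. If $r_j\ge6$, then $j^6/720\le\binom{j+5}{6}\le K$, so $j\le3K^{1/6}$. Therefore

$$\sum_{j\ge3}r_j\le\sqrt{2K}+3K^{1/6}(6K)^{1/3}+5n\le7\sqrt K+5n.$$

Reversing signs proves the second assertion. □

LEMMA 4.2. *Let $u\in X_K$ have depth at least $3q$, with largest coordinate $u_i$ and smallest coordinate $u_j$. Its only possible son is $u+e_i-e_j$, whose largest and smallest coordinates are again at $i$ and $j$. Moreover, at most $q$ members of $X_K$ have depth $4q$.*

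PROOF. Suppose the positive coordinates of $u$ could be divided into two groups, each with sum at least $q$. Lemma 2.1 would give a member of $X_K$ for every pair of group sums in $\{0,\dots,q\}^2$. This is impossible, as $(q+1)^2>K$.

If all coordinates were less than $q$, collecting positive coordinates until their sum first reaches $q$ would give such a division. Hence $u_i\ge q$, the other positive coordinates sum to less than $q$, and $u_i\ge2q+1$.

Thus $u_i$ exceeds every other coordinate by at least 3, and $i$ remains the position of the unique largest coordinate in any son. The same argument applies to $j$. The first assertion now follows from the definition of the father.

Consequently, distinct members of $X_K$ at depth $4q$ have distinct ancestors at every depth from $3q$ on. There are at most $K/q\le q$ of them. □

After $k$ outputs, the algorithm keeps $x^1$, $u^k$, $z(x^k)$, and the following data.

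*The table.* For each $i$, it holds $f_i(x_i^1+v)$ for all $v$ such that $0\le x_i^1+v\le N$ and

$$|v|\le4q,\qquad \min_{u\in X_k}u_i-1\le v\le\max_{u\in X_k}u_i+1.\tag{4.2}$$

*The records.* Let $w^1,w^2,\dots$ be the members of $X_k$ of depth $4q$, in order of output. Record $\rho$ holds the pair $(i,j)$ of Lemma 4.2 for $w^\rho$, and the least $t\ge1$ for which $w^\rho+t(e_i-e_j)$ has not been output. If this vector is feasible, the record also holds the corresponding values of $f_i$ and $f_j$. The vector $w^\rho$ itself is not stored.

A *traversal* is a depth-first search through the nodes of depth at most $4q$ that are no worse than $u^k$. These are exactly the members of $X_k$ down to that depth. By (4.2), the table gives the objective value of each such node, and of each of its sons of depth at most $4q$. Fathers are computable, and sons can be tried in a fixed order of the pairs $(i,j)$. A traversal therefore needs no stack and no evaluations. It uses $O(n)$ words and time polynomial in $n$ and $K$.

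```
   Procedure NEXT;
   begin
1     by one traversal, find the best node (if any) of depth at
        most 4q that is outside X_k and has its father in X_k;
2     for each record ρ, in order, do
      begin
3        recover w^ρ by one traversal, as the best node of depth 4q
           that is worse than w^(ρ-1) (no restriction if ρ = 1);
4        if the vector described by record ρ is feasible, compute
           its value from the record and the table
      end;
5     output the best solution found at lines 1 and 4;
6     update the table; if the output has depth 4q create a record,
        and if it is deeper advance its record
   end NEXT;
```

THEOREM 4.3. *For every $n$, given an optimal solution, the $K$ best solutions can be output in order in $O(n+\sqrt K)$ words. At most $3n$ evaluations precede the first output, and at most four lie between consecutive outputs. The other computation is polynomial in $n$ and $K$.*

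PROOF. Initialize the table with at most $3n$ evaluations, output $x^1$, and call NEXT $K-1$ times.

The father of $u^{k+1}$ is in $X_k$. If $u^{k+1}$ has depth at most $4q$, it is found at line 1. Otherwise it descends from some $w^\rho$, and by Lemma 4.2 it is the vector described by record $\rho$. All candidates are feasible and lie outside $X_k$, so line 5 is correct.

The table has $O(n+q)$ entries by (4.2) and Lemma 4.1. There are at most $q$ records by Lemma 4.2, each of constant size. A new solution differs from its father by one unit in two coordinates. Hence line 6 needs at most two evaluations for the table and two for a record. □

## 5. Time and Space for Three Variables

Let $n=3$, and identify $u$ with $(u_1,u_2)\in\mathbb Z^2$. In this section $\tilde O$ suppresses a fixed power of $\log K$.

Members of $X_K$ have depth less than $K$. They therefore belong to the set $G$ of feasible points with $|u_1|,|u_2|\le K$. A *cell* is a subset of $G$ defined by a bounded number of linear inequalities with integer coefficients of $O(\log K)$ bits.

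### 5.1 Partition of the Remaining Solutions

We use two published results.

(A) [15] In fixed dimension, a convex function can be minimized over the integer points of a ball of radius $r\ge2$ by $O(\log r)$ comparisons of its values at such points and $(\log r)^{O(1)}$ other operations. (The theorem in [15] covers a larger class of functions.)

(B) [1] A convex polygon with integer vertices and area $A>0$ has $O(A^{1/3})$ vertices.

LEMMA 5.1. *In $\tilde O(1)$ time and space one can find the best point of a cell or determine that the cell is empty.*

PROOF. Interpolate each $f_i$ linearly between integers, and prolong its first and last segments to obtain a convex function on the real line. Let $p(u)$ be the sum of the violations of the inequalities defining the cell, including those of $G$. This function is convex, and integer-valued on $\mathbb Z^2$.

For sufficiently large $W$, the convex function $z+Wp$ orders the integer points of the ball of radius $2K$ first by $p$ and then by $z$, with ties in $z$ treated as in Section 2. Such a comparison takes $\tilde O(1)$ time and does not require the value of $W$. Apply (A), and check whether $p=0$ at the minimizer. □

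LEMMA 5.2. *Given only $x^1$ and $u^k$, a partition of $G\setminus X_k$ into $O(K^{1/3})$ cells can be generated, one cell at a time, in $\tilde O(K^{1/3})$ time and $\tilde O(1)$ space.*

PROOF. Let $Q$ be the convex hull of $X_k$. An integer point of $Q$ is feasible and, by convexity, no worse than $u^k$. Thus $Q\cap\mathbb Z^2=X_k$.

Lemma 5.1 and one comparison with $u^k$ test whether a cell meets $X_k$, and supply a common point if it does. By bisection, find the lexicographically first and last points $a,b$ of $X_k$.

If $a=b$, use the four cells

$$u_1<a_1;\qquad u_1>a_1;\qquad u_1=a_1,\ u_2<a_2;\qquad u_1=a_1,\ u_2>a_2.\tag{5.1}$$

Otherwise test the two open half-planes bounded by the line $ab$. If neither meets $X_k$, use these half-planes and the two open rays of the line outside the segment $ab$.

In the remaining case we have a point $c\in X_k$ off the line, and $o=(a+b+c)/3$ is interior to $Q$. By Pick's formula, $Q$ has area less than $k$. By (B), it has $O(K^{1/3})$ vertices. We visit them counterclockwise, starting from $a$.

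At a vertex $v$, define

$$\alpha(u)=3(v-o)\cdot(u-v),\qquad\beta(u)=3\det(v-o,\ u-v).$$

On $G$ these are integers of size $O(K^2)$. For $\beta>0$, the ratio $\alpha/\beta$ is the cotangent of the angle from $v-o$ to $u-v$. Hence the points of $X_k$ with $\beta\ge1$ that maximize this ratio are those on the next edge, other than $v$.

Distinct ratios differ by $\Omega(K^{-4})$. Bisection on $\tau$, using the cells $\{\beta\ge1,\ \alpha\ge\tau\beta\}$, therefore finds such a point in $O(\log K)$ tests. A second bisection, maximizing $\beta$ along the edge, finds the next vertex $v'$.

For this edge generate the cell

$$\det(v-o,\ u-o)\ge0,\qquad\det(u-o,\ v'-o)>0,\qquad\det(v'-v,\ u-v)<0.\tag{5.2}$$

The first two conditions define half-open sectors that partition the plane minus $o$. The third selects the part of a sector outside $Q$. Only $a$, $o$, and the current vertex need be retained from one edge to the next. □

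### 5.2 Time and Space of the Entire Algorithm

The following procedure computes the $s$ solutions after $u^k$, where $k+s\le K$. Lines 3 and 4 are Lawler's partitioning step [12].

```
   Procedure BATCH(u^k, s);
   begin
1     generate the cells of Lemma 5.2 with their best points, keeping
        at all times only the s nonempty cells whose points are best;
2     repeat s times
      begin
3        remove the cell whose best point a is best, and report a;
4        split the rest of this cell by (5.1), and insert each
           nonempty part together with its best point
      end
   end BATCH;
```

THEOREM 5.3. *Let $n=3$ and $1\le s\le K^{1/3}$. Given an optimal solution, the $K$ best solutions can be output in order in $\tilde O(s)$ words and $\tilde O(K^{4/3}/s)$ time. After $\tilde O(K^{1/3})$ initial work, the time between consecutive outputs is $\tilde O(K^{1/3}/s)$.*

PROOF. Every point discarded at line 1 is worse than $s$ retained points. The retained cells thus contain the next $s$ solutions. They remain disjoint, and lines 3 and 4 report those solutions in order.

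Splitting only tightens bounds on the two coordinates, so each cell keeps a description of bounded length. There are $O(s)$ cells at any time, which we store in a balanced search tree. By Lemmas 5.1 and 5.2, one call takes $\tilde O(K^{1/3}+s)$ time and $\tilde O(s)$ space.

Each call needs only $x^1$ and the last solution reported. At most $\lceil K/s\rceil$ calls are made, the last possibly with a shorter batch. This gives the total time.

For the delay, compute the first batch before $x^1$ is output. Thereafter, hold each batch in a buffer and release it at equal intervals of the time allowed for the next call. □

By Theorems 3.3 and 5.3, the optimal time-space product for three variables is $K^{4/3}$, apart from logarithmic factors, for space from polylogarithmic up to $K^{1/3}$. Two questions remain open: the exact exponent for each fixed $n\ge4$, and whether the space bound of Theorem 4.3 is compatible with polylogarithmic running time per solution.
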